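# Counting the Targets That Fit under a Christmas Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the structural target controllability of a single-input, input-accessible network is visible in its spanning Christmas trees. We compare the largest number $\rho$ of jointly controllable targets with the largest number $\chi$ attained in such a subgraph. We show that $\chi\ge\min\{\rho,2\}$ and that no better general guarantee exists. There are planar acyclic networks with arbitrarily large $\rho$ in which $\chi=2$ and every subgraph of treewidth at most $w$ controls at most $2w+4$ targets. We then identify what such a collapse requires. Every network of treewidth $w$ satisfies $\rho=O(w^2(\varphi+1)\chi^2)$, where $\varphi$ is the largest number of nodes of a stem that receive feedback from its last node. Neither $w$ nor $\varphi$ can be removed from the bound.

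## I. Introduction

The interconnections of a large network are usually known much better than their weights. Structural controllability exploits this by deriving control properties from the graph alone. Its founding result, due to Lin [2], says that a single-input network is structurally controllable exactly when it is spanned by a cactus. However complicated the network is, a very simple subgraph explains why it can be controlled.

No comparably simple description is available when only some target nodes must be steered [4], [5]. Peruzzo, Baggio and Ticozzi [1] recently introduced Christmas trees, which include both cacti and directed trees. They certify target controllability of a general network by finding a suitable spanning Christmas tree, and they suggest that this class may be as useful for targets as cacti are for the full state. The problem they leave open is to characterize the controllable target sets of a given Christmas tree.

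We ask a different question. Suppose that every Christmas tree could be analyzed exactly, and that the best spanning one could be found. *How many of the controllable targets of a network would it certify?*

**Contribution.** We answer this question for single-input, input-accessible networks in three steps.

First, every controllable pair of targets is certified by a spanning Christmas tree (Theorem 1).

Second, the number two is optimal. We construct planar acyclic networks, called garlands, with arbitrarily many jointly controllable targets, no three of which are certified by a Christmas tree. In a garland, every subgraph of treewidth at most $w$ certifies at most $2w+4$ targets (Theorem 2). Hence no class of subgraphs of bounded treewidth can replace cacti in a target version of Lin's theorem. Among acyclic networks, the linear dependence on $w$ is optimal (Proposition 3).

Third, Christmas trees certify $\Omega(\sqrt\rho)$ out of $\rho$ controllable targets whenever the treewidth and a feedback parameter are bounded (Theorem 3). Examples show that both restrictions are needed, and that a constant fraction of the targets cannot be guaranteed even under both.

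**Organization.** Sec. II fixes the model and Sec. III recalls earlier results. Sec. IV defines the Christmas rank and treats pairs of targets. Sec. V constructs networks of small Christmas rank, and Sec. VI proves the general lower bound. Sec. VII lists open questions.

**Notation.** We write $|\mathcal Z|$ for the size of a set, $\lfloor a\rfloor$ for the floor of $a$, and $s+\mathcal Z$ for $\{s+z: z\in\mathcal Z\}$. Disjoint subgraphs have no common node.

## II. Preliminaries

We study structured systems
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with $n$ states and one input, where $C$ selects a nonempty set $\mathcal T$ of targets among the state nodes $\mathcal X=\{1,\dots,n\}$. The graph $\mathcal G$ has node set $\{u\}\cup\mathcal X$, an edge $(i,j)$ for each free entry $A_{ji}$, and an edge $(u,j)$ for each free entry $B_j$. These entries are the *weights* of the edges. Self-loops are allowed.

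A *walk* may repeat nodes, while a *path* may not. The length of a walk is its number of edges, and its weight is the product of their weights. A *stem* is a path starting at $u$. Throughout, a *network* is such a graph, with its target set, in which every state node is the end of a stem. Directed trees are oriented away from their root, which is $u$ unless stated otherwise. Every node counts as its own ancestor.

For $x\in\mathcal X$, define the power series
$$f_x(z)=\sum_{\ell\ge1}[A^{\ell-1}B]_x\,z^\ell ,$$
and set $f_u=1$. The coefficient of $z^\ell$ is the total weight of the walks of length $\ell$ from $u$ to $x$. By the Cayley–Hamilton theorem, the rank of
$$\mathcal R_n=C[B\ \ AB\ \cdots\ A^{n-1}B]$$
equals the dimension of the real span of $\{f_t:t\in\mathcal T\}$.

A *tree decomposition* of $\mathcal G$ is a tree whose vertices are sets of nodes, called bags, such that the ends of every edge share a bag and the bags containing any given node form a nonempty subtree. The *treewidth* is the least $w$ for which all bags can have size at most $w+1$. Treewidth, planarity and the word "neighbor" ignore edge directions. Cacti have treewidth at most two.

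## III. Target rank and existing graph-theoretic results

**Definition 1 (Target rank).** The target rank $\rho(\mathcal G)$ is the maximum of $\operatorname{rank}\mathcal R_n$ over all real weights. The set $\mathcal T$ is structurally target controllable if $\rho(\mathcal G)=|\mathcal T|$.

The maximum is attained for almost all weights, and it is the largest size of a structurally target controllable subset of $\mathcal T$. For a subgraph $\mathcal H$, we define $\rho(\mathcal H)$ by setting the weights outside $\mathcal H$ to zero. Thus $\rho(\mathcal H)\le\rho(\mathcal G)$, which is why subgraphs serve as certificates.

**Proposition 1 (Cactus condition [2]).** If $\mathcal T=\mathcal X$, then $\rho(\mathcal G)=n$ if and only if $\mathcal G$ is spanned by a cactus.

For a general target set, it suffices that the targets be covered by a disjoint union of a stem and cycles [3], [4], or that they have distinct depths in a spanning tree (the $k$-walk condition [5]). The conditions of [1] detect further sets. Exact criteria exist for symmetric weights [6], under other assumptions on $A$ [7], and for modified notions of target controllability [8], [9]. These works do not quantify the loss incurred by passing to the best subgraph in a given class.

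We will use an upper bound of Murota and Poljak. A *linking* is a family of walks from $u$ to targets such that no two of them visit the same node with the same number of steps remaining. In particular, the walks end at distinct targets.

**Proposition 2 (Linking bound [4]).** Every subgraph $\mathcal H$ contains a linking of $\rho(\mathcal H)$ walks.

*Proof.* We recall the argument. For every edge $(v,v')$ of $\mathcal H$ and $1\le j\le n$, draw an edge of the same weight from $(v,j)$ to $(v',j-1)$. The $(t,j)$ entry of $\mathcal R_n$ is the total weight of the paths from $(u,j)$ to $(t,0)$. Suppose a set $\mathcal Y$ meets all these paths. Splitting each path at its first node in $\mathcal Y$ writes $\mathcal R_n$ as a sum of $|\mathcal Y|$ matrices of rank at most one. Hence $|\mathcal Y|\ge\rho(\mathcal H)$, and Menger's theorem gives $\rho(\mathcal H)$ disjoint paths. They project to a linking. ∎

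## IV. The Christmas rank

Following [1], a *Christmas tree* is a network with pairwise disjoint cycles in which each cycle has exactly one node of in-degree two and every other state node has in-degree one.

**Definition 2 (Christmas rank).** The Christmas rank $\chi(\mathcal G)$ is the maximum of $\rho(\mathcal H)$ over all Christmas trees $\mathcal H$ spanning $\mathcal G$.

Clearly $1\le\chi\le\rho$. A Christmas tree contained in $\mathcal G$ extends to a spanning one by repeatedly attaching leaves, and this does not change the series of its nodes. In an acyclic network, Christmas trees are directed trees, so $\chi$ is the largest number of distinct target depths in a spanning tree.

The next lemma extends the description of $\mathcal R_n$ in [1, Lemma 1].

**Lemma 1 (Series of a Christmas tree).** Let $\mathcal S\subseteq\mathcal G$ be a directed tree. Add edges $(y_i,x_i)$ of $\mathcal G$, where $x_i$ is an ancestor of $y_i$ in $\mathcal S$, and suppose that the cycles $c_i$ they close are pairwise disjoint. The result is a Christmas tree, in which
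$$f_t(z)=\frac{\beta_t\,z^{d(t)}}{\prod_{i:\ x_i\text{ is an ancestor of }t}(1-\alpha_i z^{r_i})}.\tag{1}$$
Here $d(t),\beta_t$ are the length and weight of the stem to $t$ in $\mathcal S$, and $r_i,\alpha_i$ are those of $c_i$.

*Proof.* Contracting every $c_i$ to a node leaves a directed tree, so there are no other cycles. The $x_i$ have in-degree two and the other state nodes have in-degree one. A walk to $t$ consists of the stem to $t$, with any number of full turns of $c_i$ inserted at each $x_i$ on that stem. Summing the geometric series gives (1). ∎

**Theorem 1 (Pairs of targets).** Every structurally target controllable pair $\{s,t\}$ of a network remains so in a spanning Christmas tree with at most one cycle. In particular, $\chi\ge\min\{\rho,2\}$.

*Proof.* By (1), it suffices to find one of the following:

- (a) a directed tree in which $s$ and $t$ have different depths;
- (b) a directed tree containing $s$ and $t$, with one added edge as in Lemma 1 whose head is an ancestor of exactly one of them.

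In case (b), one of the two series has a pole and the other is a monomial.

Fix a stem to $s$. Let $o$ be its last node that lies on every stem to $s$ and on every stem to $t$. If $o\in\{s,t\}$, any spanning tree gives (a), so assume otherwise.

Let $\mathcal D$ be the set of nodes all of whose stems contain $o$. Every edge entering $\mathcal D$ ends at $o$, and a stem to $o$ meets $\mathcal D$ only in $o$. Let $\mathcal G'$ be the subgraph induced by $\mathcal D$, without the edges ending at $o$. It is enough to find (a) or (b) in $\mathcal G'$ with root $o$, since a stem to $o$ can then be prepended. Splitting walks at their last visit to $o$ gives
$$f_s=f_o\,g_s,\qquad f_t=f_o\,g_t,$$
where $g_s,g_t$ count walks from $o$ in $\mathcal G'$. Thus $g_s$ and $g_t$ are generically independent.

By the choice of $o$, no other node meets all paths from $o$ to $\{s,t\}$ in $\mathcal G'$. Menger's theorem gives paths $P_s,P_t$ in $\mathcal G'$ from $o$ to $s,t$ that share only $o$. Let $\mathcal P$ be their union, and let $h(v)$ be the depth of $v$ in $\mathcal P$. If $h(s)\ne h(t)$ we have (a), so assume equality.

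Call an *ear* a walk of positive length in $\mathcal G'$ with both ends, but no inner node, in $\mathcal P$. Suppose every ear from $x$ to $y$ had length $h(y)-h(x)$. Then $g_s$ and $g_t$ would both be multiples of $z^{h(s)}$ by constants, which is impossible. Hence some ear $W$, from $x$ to $y$, has a different length. We have $y\neq o$, and by symmetry we may assume $y\in P_s$. Delete closed subwalks between repeated inner nodes of $W$ until an ear $Q$ with distinct inner nodes remains.

If $y$ is an ancestor of $x$ in $\mathcal P$, then $\mathcal P\cup Q$ gives (b). Otherwise, replace the edge of $P_s$ entering $y$ by $Q$. This produces a tree $\mathcal P'$ in which the path to $t$ is unchanged. If $Q=W$, the depth of $s$ has changed and we have (a).

If $Q\ne W$, the last closed subwalk deleted avoids $\mathcal P$ and contains an inner node of $Q$. Cut it at its visits to $Q$. The resulting segments cannot all advance strictly along $Q$, so one of them ends at or before its starting point. Shorten this segment so that its inner nodes are distinct, and add it to $\mathcal P'$. Its end is an ancestor of $s$ and not of $t$, which gives (b). ∎

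**Example 1 (Three targets).** Take the edges $(u,1)$, $(u,2)$, $(2,1)$, $(1,3)$, $(2,4)$ and $\mathcal T=\{1,3,4\}$. With unit weights, the target series are $z+z^2$, $z^2+z^3$ and $z^2$, so $\rho=3$. The two spanning trees give target depths $(1,2,2)$ and $(2,3,2)$, so $\chi=2$. △

## V. Garlands and fans

We now show that $\chi$ may stay equal to two while $\rho$ grows. The construction wraps a grid around a cylinder, so that the length of a stem records how often it winds. Grids on surfaces are a classical source of counterexamples to packing theorems, as with the Escher walls of Lovász and Schrijver [12]. See also [13] for a counterexample concerning directed cycles of distinct lengths.

**Definition 3 (Garland).** Let $p\ge2$ and $N=p^2-1$. The garland $\mathcal G_p$ has layers $i=0,\dots,N$, where layer $i$ consists of the nodes $v_{i,j}$ with $0\le j\le\min\{i,p-1\}$. There is an edge $(u,v_{0,0})$. For $i<N$, each $v_{i,j}$ has

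- a *straight link* to $v_{i+1,j}$;
- a *slanted link* to $v_{i+1,(j+1)\bmod p}$.

A slanted link with $j=p-1$ is a path of length two through a new node. Every other link is a single edge. The targets are the $p$ nodes of layer $N$.

The garland is acyclic, has at most $p^3+p^2$ state nodes, and has in-degrees and out-degrees at most two. It is planar: placing $v_{i,j}$ on a cylinder at height $i$ and angle $2\pi(j-i/2)/p$ gives a drawing without crossings.

**Theorem 2 (Subgraphs of garlands).** For every $p\ge2$:

1. $\rho(\mathcal G_p)=p$;
2. $\chi(\mathcal G_p)=2$;
3. every subgraph $\mathcal H\subseteq\mathcal G_p$ of treewidth at most $w$ has $\rho(\mathcal H)\le2w+4$.

*Proof.* For a stem $P$ to a target, let $\sigma_P(i)$ be the number of slanted links it uses to reach layer $i$. Then
$$P\text{ visits }v_{i,\,\sigma_P(i)\bmod p}\text{ after }1+i+\lfloor\sigma_P(i)/p\rfloor\text{ steps.}\tag{2}$$
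For two such stems, $\sigma_P-\sigma_Q$ changes by at most one from each layer to the next.

1) Give weight $a_i$ to the straight links entering layer $i$, and weight one to all other edges. Write $\prod_{i=1}^N(a_i+y)=\sum_m\gamma_my^m$. By (2),
$$f_{v_{N,j}}(z)=z^{N+1}\sum_{l=0}^{p-1}\gamma_{j+pl}\,z^l .$$
It suffices to show that $\det[\gamma_{j+pl}]_{j,l=0}^{p-1}$ is a nonzero polynomial in $a_1,\dots,a_N$. The polynomial $\sum_{j=0}^{p-1}y^{j(p+1)}$ is monic of degree $N$, so it equals $\prod_i(a_i+y)$ for some complex $a_i$. For these values the matrix is the identity. The determinant is therefore a nonzero polynomial, and it is nonzero for almost all real $a_i$.

2) Let $P,Q$ be stems to targets in one spanning tree. The difference $\sigma_P-\sigma_Q$ starts at zero. If it reached $\pm p$, then by (2) the stems would visit the same node after different numbers of steps, which cannot happen in a tree. Hence $|\sigma_P(N)-\sigma_Q(N)|<p$, and the lengths of $P$ and $Q$ differ by at most one. The targets thus have at most two depths. Equality follows from Theorem 1.

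3) Put $h=w+2$ and suppose $\rho(\mathcal H)\ge2h+1$. By Proposition 2, $\mathcal H$ contains a linking of $2h+1$ stems. For each of them, set
$$\theta_P(i)=\sigma_P(i)-p\lfloor\sigma_P(N)/p\rfloor .$$
By (2), $P$ visits $v_{i,\,\theta_P(i)\bmod p}$ with $N-i-\lfloor\theta_P(i)/p\rfloor$ steps remaining. The linking property therefore makes the values $\theta_P(i)$ distinct in every layer. Their differences change by at most one per layer, so their order never changes. Label the stems $P_{-h},\dots,P_h$ so that
$$\theta_{-h}(i)<\dots<\theta_0(i)<\dots<\theta_h(i)\qquad\text{for all }i.$$
At $i=0$ these numbers are distinct multiples of $p$. At $i=N$ they lie in $\{0,\dots,p-1\}$.

For each $j\ne0$, there is consequently a last layer $i_j$ at which $|\theta_j-\theta_0|=p$, and after it $|\theta_j-\theta_0|<p$. Let $P'_j$ be the part of $P_j$ from layer $i_j$ onward.

The paths $P'_1,\dots,P'_h$ are pairwise disjoint. Indeed, those present in layer $i$ have distinct values in $\{\theta_0(i)+1,\dots,\theta_0(i)+p\}$, hence distinct residues modulo $p$. They cannot share the middle node of a link either, since they would then share its end. In the same way, $P'_{-1},\dots,P'_{-h}$ are pairwise disjoint.

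On the other hand, $P'_j$ meets $P'_l$ whenever $l<0<j$. The difference $\theta_j-\theta_l$ exceeds $p$ in layer $\max\{i_j,i_l\}$ and is less than $p$ in layer $N$. It equals $p$ in some layer between them, and there the two paths share a node.

We finish with the standard bramble argument [11]. The subgraphs $P'_j\cup P'_l$ with $l<0<j$ are connected and pairwise intersecting. In a tree decomposition of $\mathcal H$, the bags meeting any one of them form a subtree. Pairwise intersecting subtrees of a tree have a common vertex, so some bag meets all these subgraphs. This bag meets all of $P'_1,\dots,P'_h$ or all of $P'_{-1},\dots,P'_{-h}$. It therefore has at least $h=w+2$ nodes, a contradiction. ∎

Among acyclic networks, part 3 is optimal up to a constant factor.

**Proposition 3 (Certificates in acyclic networks).** If $\mathcal G$ is acyclic and $1\le w\le\rho(\mathcal G)$, then some subgraph $\mathcal H$ of treewidth at most $w$ has $\rho(\mathcal H)\ge w$.

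*Proof.* Take a $w\times w$ minor of $\mathcal R_n$ that is a nonzero polynomial in the weights, and choose a monomial with nonzero coefficient. It is the product of the weights of $w$ stems. Let $\mathcal H$ be their union. The monomial survives when the weights outside $\mathcal H$ vanish, so $\rho(\mathcal H)\ge w$.

Order the nodes topologically. For each node $v$, form a bag consisting of $v$ and all earlier nodes with an edge of $\mathcal H$ to $v$ or to a later node. Each stem contributes at most one such earlier node. Arranged in a path, these bags form a tree decomposition with bags of size at most $w+1$. ∎

Cycles produce a second kind of collapse, which needs only treewidth two.

**Example 2 (Feedback fan).** For $p\ge2$, take a stem $u,x_1,\dots,x_p,v$ and add the edges $(v,x_i)$ for all $i$. Attach to each $x_i$ a separate path of length $p+1-i$ ending in a target $t_i$. Deleting $v$ leaves a tree, so the treewidth is at most two.

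With unit weights,
$$f_{t_i}=z^{p+1}+(z^{p+2-i}+\dots+z^{p+1})f_v ,$$
where the lowest term of $f_v$ is $z^{p+1}$. The series $f_{t_1}$ and $f_{t_i}-f_{t_{i-1}}=z^{p+2-i}f_v$, for $2\le i\le p$, have lowest terms of distinct degrees. Hence $\rho=p$.

The network has a unique spanning tree, in which every target has depth $p+1$. All cycles contain $v$, so a spanning Christmas tree adds at most one edge to this tree. By (1), its target series lie in the span of $z^{p+1}$ and a single function $z^{p+1}/(1-\alpha z^r)$. With Theorem 1, this gives $\chi=2$. △

## VI. Christmas rank of networks with small treewidth and feedback

The following parameter measures the feature exploited in Example 2.

**Definition 4 (Feedback number).** A node of a stem $P$ *receives feedback* if it can be reached from the last node of $P$ by a walk of positive length with no inner node on $P$. The feedback number $\varphi(\mathcal G)$ is the largest number of such nodes on one stem.

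Distinct nodes receiving feedback give distinct cycles through the last node of $P$. Thus $\varphi=0$ for acyclic networks, and $\varphi\le1$ when the cycles are pairwise disjoint. In Example 2, $\varphi=p$.

The main bound rests on a lemma that cuts a large linking into local parts. Its bottom-up splitting of a tree decomposition is a standard device in packing arguments [10].

**Lemma 2 (Local choices of length).** Let $\mathcal G$ have treewidth $w$, put $a=w+1$, and let $g,s\ge1$ be integers with $\rho(\mathcal G)\ge2g(4as+1)$. Then there are pairwise disjoint sets $\mathcal I_1,\dots,\mathcal I_{g+1}\subseteq\mathcal X$ and nodes $b_i\notin\mathcal I_i$ such that, for every $i$:

1. $\mathcal I_i$ has at most $2a$ neighbors outside itself;
2. there are $s+1$ walks of distinct lengths from $b_i$ to targets, with all nodes after the first in $\mathcal I_i$. Length zero is allowed.

*Proof.* Take a tree decomposition with bags of size at most $a$. By inserting copies and subsets of bags, we may assume that it is rooted at the bag $\{u\}$, that each bag has at most two children, and that each bag has at most one node absent from its parent.

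Take a linking of $\rho(\mathcal G)$ walks. For each of its targets, mark the bag nearest the root that contains it. Distinct targets mark distinct bags.

Put $q=2as+1$. As long as possible, choose a deepest bag whose remaining subtree has at least $q$ marks, and remove that subtree. Call it a *piece*. Every piece has between $q$ and $2q-1$ marks, and fewer than $q$ marks remain at the end. Since $\rho(\mathcal G)\ge2g(2q-1)$, there are at least $2g$ pieces.

The pieces inherit the structure of a rooted forest. In such a forest, the vertices with at least two children are fewer than the leaves. Hence at least $g+1$ pieces have at most one child.

Fix one of them. Let $\mathcal Z$ be the union of its root bag and the root bag of its child piece, if there is one. Then $|\mathcal Z|\le2a$. Let $\mathcal I$ consist of the nodes outside $\mathcal Z$ that occur in bags of the piece. A node of $\mathcal I$ occurs in no bag outside the piece. Consequently, different pieces give disjoint sets $\mathcal I$, every neighbor of $\mathcal I$ lies in $\mathcal I\cup\mathcal Z$, and $u\notin\mathcal I$.

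At least $q$ walks of the linking end in $\mathcal I\cup\mathcal Z$. Keep the part of each that starts at its last visit to a node outside $\mathcal I$. This node lies in $\mathcal Z$. Since $q>2as$, some $s+1$ of these parts start at the same node $b$. Their lengths are distinct by the linking property. ∎

**Theorem 3 (Target rank versus Christmas rank).** Every network with treewidth $w$ and feedback number $\varphi$ satisfies
$$\chi\ \le\ \rho\ \le\ 9\,(w+1)\bigl(1+(4w+5)\varphi\bigr)\,\chi^2 .\tag{3}$$

*Proof.* Put $a=w+1\ge2$ and $g=\chi+(4a+1)\varphi\chi$. The right side of (3) is $9ag\chi$, which is at least $2g(4a\chi+1)$. Suppose (3) fails. Then Lemma 2 applies with $s=\chi$ and gives $g+1$ indices. We divide these into two types and show that there are at most $g$ in total.

Run a depth-first search from $u$, and let $\mathcal S$ be its spanning tree. A *back edge* leads from a node to one of its ancestors in $\mathcal S$; this includes self-loops. Order the nodes by decreasing finishing time. By a standard property of depth-first search [16], every edge that is not a back edge leads from a smaller node to a larger one. Call these edges *increasing*.

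Every state node has an incoming increasing edge, namely its edge in $\mathcal S$. Choosing any one incoming increasing edge for each state node produces a spanning tree. We describe such a choice as assigning parents.

Call an index $i$ *plain* if its $\chi+1$ walks use only increasing edges.

*Step 1: at most $\chi$ indices are plain.* Otherwise, take $\chi+1$ plain indices and number them so that $b_1\le\dots\le b_{\chi+1}$. We assign parents in stages.

At stage $i$, first give every state node $v\le b_i$ that has no parent its parent in $\mathcal S$. This fixes the depth $d_i$ of $b_i$. Among the $\chi+1$ walks from $b_i$, choose one of length $\ell_i$ such that $d_i+\ell_i$ differs from $d_j+\ell_j$ for every $j<i$. Give each of its nodes after $b_i$ its predecessor on the walk as parent.

These nodes had no parent before. They lie in $\mathcal I_i$ and are larger than $b_i$, whereas every node treated earlier is at most $b_i$ or lies in some $\mathcal I_j$ with $j<i$.

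Give all remaining nodes their parents in $\mathcal S$. The resulting spanning tree has $\chi+1$ distinct target depths, contradicting the definition of $\chi$.

*Step 2: at most $(4a+1)\varphi\chi$ indices are not plain.* Let $m$ be their number. We may assume $m>0$, so that there is a back edge and $\varphi\ge1$.

For each such index $i$, choose one of its walks containing a back edge, and let $(y_i,x_i)$ be the last back edge on it. The rest of the walk is a path $Q_i$ of increasing edges from $x_i$ to a target $t_i$, contained in $\mathcal I_i$. In particular, the $x_i$ are distinct and the $Q_i$ are disjoint. Let $c_i$ be the cycle that $(y_i,x_i)$ closes in $\mathcal S$.

We first make the cycles disjoint. If $v\in c_i$, then $x_i$ receives feedback on the stem to $v$ in $\mathcal S$: follow $c_i$ from $v$ down to $y_i$, and then take the back edge. Hence every node lies on at most $\varphi$ of the cycles. Choose an index with $x_i$ deepest in $\mathcal S$. Any $c_j$ meeting $c_i$ contains $x_i$, because $x_i$ lies on the tree path from $x_j$ to a common node. Keep $i$, discard the other indices whose cycles contain $x_i$, and repeat on the rest. This leaves at least $m/\varphi$ indices with pairwise disjoint cycles.

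Next we separate the paths from the other cycles. If $Q_i$ meets $c_j$ with $j\ne i$, then $c_j$ contains both a node of $\mathcal I_i$ and the node $x_j\notin\mathcal I_i$. It therefore contains an outside neighbor of $\mathcal I_i$. By disjointness, $Q_i$ meets at most $2a$ of the other retained cycles.

Say that $i$ and $j$ conflict if $Q_i$ meets $c_j$ or $Q_j$ meets $c_i$. Any $r$ retained indices contain at most $2ar$ conflicting pairs, so one of them conflicts with at most $4a$ of the others. Greedy selection gives a set $\mathcal J$ of indices with
$$|\mathcal J|\ge\frac{m}{(4a+1)\varphi}$$
for which the subgraphs $c_i\cup Q_i$ are pairwise disjoint.

For $i\in\mathcal J$, give each node of $Q_i$ outside $c_i$ its predecessor on $Q_i$ as parent. Give all other state nodes their parents in $\mathcal S$. All chosen edges are increasing, so we obtain a spanning tree. It contains $c_i$ except for $(y_i,x_i)$, and it joins $x_i$ to $t_i$ inside $c_i\cup Q_i$. By Lemma 1, adding the edges $(y_i,x_i)$ for $i\in\mathcal J$ gives a spanning Christmas tree.

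Renumber $\mathcal J$ as $1,2,\dots$ so that $x_1<x_2<\cdots$. If $x_j$ is an ancestor of $t_i$ in the new tree and $j\ne i$, then it is an ancestor of $x_i$, so $j<i$. Give the tree edges weight one, and give $(y_i,x_i)$ weight $i^{r_i}$, where $r_i$ is the length of $c_i$. By (1), $f_{t_i}$ has a pole at $z=1/i$, while $f_{t_1},\dots,f_{t_{i-1}}$ do not. These series are therefore linearly independent. Thus $|\mathcal J|\le\chi$, which proves Step 2.

The two steps allow at most $g$ indices, a contradiction. ∎

For networks with disjoint cycles, Theorems 2 and 3 give an exact dichotomy. A class of undirected graphs is *minor-closed* if it is closed under deleting nodes, deleting edges and contracting edges. The *underlying graph* of a network is the simple undirected graph obtained by forgetting directions and self-loops.

**Corollary 1.** Let $\mathcal C$ be a minor-closed class. Consider all networks with pairwise disjoint cycles whose underlying graph belongs to $\mathcal C$. The following are equivalent:

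1. on these networks, $\rho$ is bounded by a function of $\chi$;
2. on these networks, $\rho=O(\chi^2)$;
3. some planar graph does not belong to $\mathcal C$.

*Proof.* Graphs excluding a fixed planar minor have bounded treewidth [10]. Since $\varphi\le1$, Theorem 3 shows that 3 implies 2. Clearly 2 implies 1. If 3 fails, the networks include all garlands, and Theorem 2 contradicts 1. ∎

**Remark 1.** For acyclic networks, (3) reads $\rho\le9(w+1)\chi^2$. The linear dependence on $w$ is optimal, because bags formed by two consecutive layers and the node between them show that $\mathcal G_p$ has treewidth at most $2p$. Example 2 shows that the linear dependence on $\varphi$ in (3) is also optimal.

The next example shows that $\chi^2$ cannot be replaced by $\chi$. It is a product construction in the style of the sums-and-differences examples in [14].

**Example 3 (A polynomial gap at treewidth two).** Let $(S_g,L_g)$ be a finite family of pairs of nonempty finite sets of integers, all at least two. For each $g$, create a node $v_g$. Join $u$ to $v_g$ by a separate path of length $s$ for each $s\in S_g$. Attach to $v_g$ a separate path of length $\ell$, ending in a target, for each $\ell\in L_g$.

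This network is acyclic. Deleting $u$ leaves a forest, so its treewidth is at most two. With unit weights, the target series are $z^\ell\sum_{s\in S_g}z^s$. A spanning tree selects one length $s_g\in S_g$ for each $g$, so
$$\chi=\max_{s_g\in S_g}\Bigl|\bigcup_g\,(s_g+L_g)\Bigr|.\tag{4}$$

Fix $d\ge1$. For $g\in\{1,\dots,8\}^d$, take
$$S_g=L_g=\{\pm g_1\}\times\dots\times\{\pm g_d\},$$
encoding a vector $x$ by the integer $33^d+\sum_jx_j33^{j-1}$. Sums of two vectors have entries in $[-16,16]$, so two such sums agree exactly when the corresponding sums of integers agree.

There is one target for each $x\in\{\pm1,\dots,\pm8\}^d$. If $x,s\in L_g$, the $j$-th entry of $x+s$ is $2x_j$ or $0$. Hence the exponent corresponding to $2x$ occurs in the series of target $x$ and in no other. It follows that $\rho=16^d$.

In (4), each $g$ contributes $\binom dj$ sums with exactly $j$ zero entries. The number of distinct such sums is therefore at most $\binom dj8^d$. It is also at most $\binom dj16^{d-j}$, since a nonzero entry has 16 possible values. Taking the geometric mean of these bounds gives
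$$\chi\le\sum_{j=0}^d\binom dj8^{d/2}4^{d-j}=200^{d/2}.$$
Since $\rho=256^{d/2}$, the ratio $\chi/\rho$ tends to zero, and $\rho\ge\chi^{1.04}$. △

**Remark 2 (Finding the best Christmas tree).** Deciding whether $\chi=|\mathcal T|$ is NP-complete for acyclic networks of treewidth at most two. A spanning tree with distinct target depths proves membership in NP.

For hardness we use 3-Partition, which is NP-complete with unary input [15]. Given integers $n_1,\dots,n_{3m}$ strictly between $M/4$ and $M/2$, with sum $mM$, it asks whether they split into $m$ groups of sum $M$. Let $D$ consist of $m$ blocks of $M$ consecutive integers, starting at $4$, with one integer omitted between successive blocks. In the construction of Example 3, take
$$L_g=\{2,\dots,n_g+1\},\qquad S_g=\{s:s+L_g\subseteq D\}.$$
The network has polynomial size and $mM$ targets. By (4), $\chi=mM$ exactly when intervals of sizes $n_g$ tile $D$, that is, when the partition exists.

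## VII. Conclusions

We have measured how much structural target controllability a single-input network retains in its spanning Christmas trees. Two controllable targets are always retained, and in the worst case no more are. Garlands show that every other class of certificates of bounded treewidth also retains only boundedly many. When the network itself has bounded treewidth and feedback number, Christmas trees retain at least a constant multiple of the square root of the target rank.

Three questions remain open here. For fixed $w\ge2$ and $\varphi$, we have shown only that the best exponent of $\chi$ in (3) lies between $1.04$ and $2$. We do not know whether the quadratic dependence on $w$ is necessary when cycles are present. Finally, Proposition 3 covers only acyclic networks, and we do not know whether $p$ controllable targets always admit a certificate of treewidth $O(p)$.
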